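# Tight Bounds on the Chvátal Rank of Integer-Empty Polytopes with Few Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polytope in the $n$-dimensional 0/1-cube that contains no integer point has Chvátal rank at most $n$. Eisenbrand and Schulz showed that it needs $2^n$ inequalities to attain this value.

We determine the whole trade-off between the rank and the number of inequalities. For all $1\le m<2^n$, the largest rank of an integer-empty polytope described by $m$ linear inequalities and the bounds $0\le x\le 1$ is
$$n-\Theta\Big(\frac{n}{\log(2+m/n)}\Big).$$
The upper bound holds for arbitrary real coefficients, and the lower bound is attained by systems of clauses. The same formula holds for split cuts, for lift-and-project cuts, and for the linear and semidefinite operators of Lovász and Schrijver.

## 1. Introduction

Let $P\subseteq[0,1]^n$ be a polytope. If $c\in\mathbb Z^n$ and $cx\le\delta$ holds on $P$, then the integer points of $P$ satisfy $cx\le\lfloor\delta\rfloor$. Adding all such cuts at once gives the *elementary closure* of $P$. The *Chvátal rank* counts how often this step must be repeated to reach the integer hull [10].

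We consider *integer-empty* polytopes, those without integer points. Their rank is the least depth of a cutting-plane proof that a 0/1 program is infeasible. This includes proofs of optimality, since a solution is optimal if the program becomes infeasible once we ask for a better objective value.

An integer-empty polytope in the cube has rank at most $n$ [4]. Chvátal, Cook, and Hartmann [11] showed that equality holds for the polytope
$$\Big\{x\in[0,1]^n \;\Big|\; \sum_{i\in I}x_i+\sum_{i\notin I}(1-x_i)\ge\tfrac12\ \text{ for all } I\subseteq\{1,\dots,n\}\Big\}.$$
This example spends one inequality on every vertex of the cube. Eisenbrand and Schulz [17, Proposition 2.4] proved that every example of rank $n$ needs $2^n$ inequalities, and Cook and Dash [12] extended this to matrix cuts.

These results concern the single value $n$, and systems far too large to be written down. They leave two questions open. Can a program of moderate size be almost as hard for cutting planes as the worst case? Does a short description always save more than one round? We answer both, for every number of inequalities.

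**Main Results.** Fix a cutting-plane operator. Let $\rho(n,m)$ be the largest rank of an integer-empty polytope $\{x\in[0,1]^n\mid Ax\le b\}$, where $A$ is a real matrix with at most $m$ rows. The bounds on the variables are not counted. Logarithms are binary.

**Theorem 1.1.** *There are absolute constants $c,C>0$ with the following property. For the Chvátal, split, and lift-and-project closures, for the Lovász–Schrijver operators $N$ and $N_+$, and for all $n\ge1$ and $1\le m<2^n$,*
$$n-C\,\frac{n}{\log(2+m/n)}\;\le\;\rho(n,m)\;\le\;n-c\,\frac{n}{\log(2+m/n)}.$$

Three regimes illustrate the formula.

- A linear number of inequalities always saves a constant fraction of the rounds. Every superlinear number allows rank $n-o(n)$.
- For $m=n^a$ with fixed $a>1$, the largest rank is $n-\Theta(n/\log n)$.
- For $m=2^{\epsilon n}$ with fixed $0<\epsilon<1$ and large $n$, it is $n-\Theta(1/\epsilon)$. Thus rank $n$ requires $2^n$ inequalities, while $2^{\epsilon n}$ of them suffice to come within an additive constant of $n$.

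The upper bound rests on a dichotomy that holds on every face of the cube. Either some inequality is easy to violate, or a set of variables carries substantial weight in many more inequalities than it has elements. In the first case we save rounds. In the second we save rounds or make many inequalities redundant.

For the lower bound we construct, for every $k\le n$, a system of at most $n2^k$ clauses of width at most $k$ whose rank is $n-O(n/k)$. The variables are divided into blocks of size $\Theta(k)$, and only a constant number of rounds may be lost per block. We achieve this with two nested pigeonhole principles. The inner one singles out a few blocks in each member of a hierarchy of groups. The outer one is stated in terms of these blocks.

**Related Work.** Without the assumption of integer-emptiness, the largest Chvátal rank in the cube is $\Theta(n^2)$. The lower bound is due to Rothvoß and Sanità [26], and Del Pia [16] removed the logarithm from the upper bound of [17]. Integer-empty polytopes of rank exactly $n$ were studied further by Pokutta and Schulz [23, 24], and Cornuéjols and Li [14] showed that the example above has split rank $n$.

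Buresh-Oppenheim et al. [7] proved lower bounds of $\Omega(n)$ on the Chvátal and Lovász–Schrijver ranks of systems of $O(n)$ clauses. Dash and Dubey [15] obtained such bounds for split cuts and their generalizations. We know of no published lower bound of the form $n-o(n)$ for polynomially many inequalities, and of no upper bound below $n-1$ for general systems of that size.

A parallel line of work concerns the size of branching trees for clauses of width $k$. Following Pudlák and Impagliazzo [25] and Beck and Impagliazzo [3], Bonacina and Talebanfard [5] proved a lower bound of $2^{(1-\tilde O(k^{-1/3}))n}$. Lower bounds on tree size do not imply lower bounds on rank, and the upper bound in Theorem 1.1 has no counterpart for tree size; see Section 5. Savings of order $n/\log(m/n)$ also appear in the running time of algorithms for satisfiability [8] and, through dominance search, for 0/1 programming [9]. Those algorithms do not bound the rank.

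We borrow several tools. Lemma 2.2 isolates the inductive step in [17, Proposition 2.4], and we use it in the manner of the Prover–Delayer game [18, 25]. Lemma 3.2 groups coefficients by magnitude before applying the Local Lemma, as Harvey [20] does. Proving rank bounds by a game on half-integral points follows [7, 11]. Our encoding of symbols by blocks is a non-uniform version of the substitution of parities for variables, used for instance in [6].

Section 2 identifies the two properties of cutting-plane operators that we need. Section 3 proves the upper bound, and Section 4 the lower bound. Section 5 discusses consequences and limits of the result.

## 2. Preliminaries

A *face* always means a face of the cube. It is obtained by fixing some coordinates to 0 or 1, and the other coordinates are *free*. A *literal* is one of the functions $x_i$ and $1-x_i$. It is *true* if its value is 1. A *clause* of width $k$ states that a sum of $k$ literals on distinct variables is at least 1.

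A point of $\{0,\frac12,1\}^n$ is *half-integral*. Its *neighbors* are the points obtained by changing one coordinate from $\frac12$ to 0 or 1.

Let $\Gamma$ assign to each compact convex set $Q\subseteq[0,1]^n$ a compact convex set $\Gamma(Q)\subseteq Q$. We call $\Gamma$ *standard* if it has the following two properties.

**(A)** If $F_0$ and $F_1$ are opposite facets of a face $F$ and $Q\cap F_1=\emptyset$, then $\Gamma(Q)\cap F\subseteq F_0$.

**(B)** If $y$ is half-integral but not integral, and all neighbors of $y$ lie in $Q$, then $y\in\Gamma(Q)$.

We write $P^{(0)}=P$ and $P^{(t+1)}=\Gamma(P^{(t)})$. The *rank* of an integer-empty polytope $P$ is the least $t$ with $P^{(t)}=\emptyset$.

The *split closure* [13] of $Q$ is the intersection, over all $\pi\in\mathbb Z^n$ and $\pi_0\in\mathbb Z$, of the sets
$$\operatorname{conv}\{x\in Q\mid \pi x\le\pi_0\ \text{ or }\ \pi x\ge\pi_0+1\}.$$
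It is contained in the elementary closure. Restricting $\pi$ to unit vectors gives the *lift-and-project closure* $N_0(Q)$ [2].

A point $x$ belongs to $N(Q)$ if there is a symmetric matrix with columns $Y_0,\dots,Y_n$ such that $Y_0$ and the diagonal both equal $(1,x)$, and all $Y_i$ and $Y_0-Y_i$ lie in the cone generated by $\{1\}\times Q$. For $N_+(Q)$ the matrix must also be positive semidefinite. One has $N_+(Q)\subseteq N(Q)\subseteq N_0(Q)$ [22].

The next lemma collects known facts [11, 12, 14, 19]. We include the short proof.

**Lemma 2.1.** *The five operators in Theorem 1.1 are standard.*

**Proof.** Property (A) passes to stronger operators, so it suffices to check it for the elementary closure and for $N_0$. After flipping coordinates, let $F$ be given by $x_j=0$ for $j\in I$, and let $F_1=F\cap\{x_i=1\}$. The function $x_i-\sum_{j\in I}x_j$ is less than 1 on the cube outside $F_1$. Its maximum over $Q$ is therefore less than 1, so it is at most 0 on the elementary closure. This gives (A).

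A point of $N_0(Q)\cap F$ is a convex combination of points of $Q$ whose $i$-th coordinate is 0 or 1. These points lie in the face $F$, and hence in $F_0$.

Property (B) passes to weaker operators, so it suffices to check it for the split closure and for $N_+$. Note that $y\in Q$ by convexity. Let $\pi\in\mathbb Z^n$. If $\pi y$ is an integer, then $y$ satisfies the disjunction. Otherwise $\pi_i$ is odd for some $i$ with $y_i=\frac12$. Then $\pi$ is integral on the two neighbors in coordinate $i$, and $y$ is their midpoint. For $N_+$, use the matrix $(1,y)(1,y)^T+\operatorname{diag}(0,y_1-y_1^2,\dots,y_n-y_n^2)$. ∎

Fix a standard operator and an integer-empty polytope $P\subseteq[0,1]^n$. For a face $F$, let $\operatorname{rk}(F)$ be the least $t$ with $P^{(t)}\cap F=\emptyset$. The *deficit* of $F$ is
$$\operatorname{def}(F)=\dim F-\operatorname{rk}(F).$$
The rank of $P$ is $n$ minus the deficit of the cube.

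**Lemma 2.2.** *If $F_0$ and $F_1$ are opposite facets of $F$, in either order, then $\operatorname{rk}(F)\le\max\{\operatorname{rk}(F_0),\operatorname{rk}(F_1)+1\}$. Consequently all deficits are nonnegative, and*
$$\operatorname{def}(F)\ge\min\{\operatorname{def}(F_0)+1,\ \operatorname{def}(F_1)\}.$$

**Proof.** Let $t$ be the maximum. Since $P^{(t-1)}$ misses $F_1$, property (A) gives $P^{(t)}\cap F\subseteq F_0$. But $P^{(t)}$ misses $F_0$. Vertices have deficit 0, so nonnegativity follows by induction on the dimension. ∎

The result of Eisenbrand and Schulz carries over to this setting.

**Proposition 2.3.** *If $P$ is described by fewer than $2^n$ inequalities besides the bounds, then its rank is at most $n-1$.*

**Proof.** Some inequality is violated by two vertices. Let $v$ be a vertex that violates it most, and let $v'\ne v$ be another violating vertex. Changing one coordinate of $v'$ to agree with $v$ does not decrease the violation. Hence $P$ misses an edge, and this edge has deficit 1. By Lemma 2.2 and induction, every face containing the edge has deficit at least 1. ∎

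We also use the Lovász Local Lemma [1, Chapter 5] in the following form. Consider finitely many events $B$, each determined by a set of independent random variables. Suppose that numbers $\xi_B\in[0,1)$ satisfy $\Pr[B]\le\xi_B\prod_{B'}(1-\xi_{B'})$, where $B'$ ranges over the other events that share a variable with $B$. Then with positive probability no event occurs.

## 3. An Upper Bound on the Rank

Let $P$ be an integer-empty polytope described by $m$ inequalities besides the bounds, and fix a standard operator. Put
$$D=8(2+m/n),\qquad R=\lceil1000\log D\rceil,\qquad K=4R.$$
Then $D\ge16$ and $R\ge4000$.

The first lemma says that we can fix variables almost as we please, or else gain deficit at rate $1/K$.

**Lemma 3.1.** *Let $V$ be a nonempty set of free coordinates of a face $F$. Give each $i\in V$ a weight $d_i\ge0$ and a preferred value in $\{0,1\}$. Then one of the following holds.*

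*(a) Some proper face $F^*$ of $F$ satisfies $\operatorname{def}(F)\ge\operatorname{def}(F^*)+(\dim F-\dim F^*)/K$.*

*(b) Fixing the coordinates in $V$ in a suitable way gives a face $F^*$ with $\operatorname{def}(F)\ge\operatorname{def}(F^*)$, and the coordinates that do not receive their preferred value have total weight at most $\frac1K\sum_{i\in V}d_i$.*

**Proof.** Number the coordinates so that $V=\{1,\dots,v\}$ and $d_1\ge\dots\ge d_v$, and fix them in this order. By Lemma 2.2, at each step either the preferred value does not increase the deficit, or the other value decreases it by at least 1. Choose a value accordingly.

Let $e_i$ be the number of non-preferred values among the first $i$ choices. The face reached after $i$ steps has deficit at most $\operatorname{def}(F)-e_i$. If $e_i\ge i/K$ for some $i\ge1$, then (a) holds. Otherwise, with $d_{v+1}=0$, the total weight of the non-preferred choices is
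$$\sum_{i=1}^v(d_i-d_{i+1})e_i\le\frac1K\sum_{i=1}^v(d_i-d_{i+1})\,i=\frac1K\sum_{i=1}^vd_i.\qquad∎$$

Call an inequality of the system *open* on $F$ if some vertex of $F$ violates it. Let $\mu(F)$ be the number of open inequalities. On $F$, an open inequality $j$ can be written as
$$\sum_i a_{ji}z_{ji}\ge1, \tag{1}$$
where $i$ ranges over the free coordinates, $z_{ji}\in\{x_i,1-x_i\}$, and $a_{ji}\ge0$.

We replace every coefficient larger than 1 by 1. This does not change which vertices of $F$ satisfy the inequality. In particular, a subface of $F$ misses $P$ if all its vertices violate (1), and the inequality is not open on a subface all of whose vertices satisfy (1). After this replacement, we call $\sum_ia_{ji}$ the *mass* of the inequality, and $\sum_{i\in V}a_{ji}$ its *mass in $V$*.

**Lemma 3.2.** *Suppose that every inequality open on $F$ has mass at least $2R$. Then there is a nonempty set $V$ of free coordinates such that at least $D|V|$ open inequalities have mass at least $R$ in $V$.*

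**Proof.** Suppose that there is no such set. We find a vertex of $F$ that satisfies all open inequalities, contradicting integer-emptiness. Scale down the coefficients of each inequality so that its mass is exactly $2R$. This strengthens the inequalities and preserves our supposition.

We first thin out the coefficients. Start with the set $V$ of all free coordinates. Call an inequality *active* while its mass in $V$ is at least $R$. As long as $V\ne\emptyset$, fewer than $D|V|$ inequalities are active. Hence some $i\in V$ has coefficients summing to at most $2RD$ over the active inequalities. Put $b_{ji}=a_{ji}$ if $j$ is active and $b_{ji}=0$ otherwise, and remove $i$ from $V$. An inequality stays active until it has lost more than $R$ of its mass. When $V$ is exhausted, we therefore have
$$0\le b_{ji}\le a_{ji}\le1,\qquad \sum_ib_{ji}\ge R,\qquad \sum_jb_{ji}\le2RD.$$

For $g\ge0$ let $S_{jg}=\{i\mid 2^{-g-1}<b_{ji}\le2^{-g}\}$. For fixed $g$, a coordinate lies in at most $RD2^{g+2}$ of these sets. Call $S_{jg}$ *large* if $|S_{jg}|\ge R2^{g/2}/8$. For each $j$, the sets that are not large carry total $b$-weight at most $\frac R8\sum_g2^{-g/2}<R/2$.

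Choose a vertex of $F$ uniformly at random. For each large $S=S_{jg}$, let $B_{jg}$ be the event that fewer than $|S|/4$ of the literals $z_{ji}$, $i\in S$, are true. Hoeffding's inequality gives $\Pr[B_{jg}]\le e^{-|S|/8}$. Assign to this event the number $\xi_{jg}=e^{-|S|/16}$.

Since $2^{g/2}\ge1+g/3$, the numbers assigned to the events that involve any one coordinate sum to at most
$$\sum_{g\ge0}RD2^{g+2}e^{-R2^{g/2}/128}\le 4RDe^{-R/128}\sum_{g\ge0}\big(2e^{-R/384}\big)^g\le8RDe^{-R/128}\le\frac1{32}.$$
The last step uses $e^{R/256}\ge D$ and $e^{R/256}\ge256R$. As $1-\xi\ge e^{-2\xi}$ for $0\le\xi\le\frac12$, the right-hand side in the condition of the Local Lemma is at least $e^{-|S|/16}e^{-2|S|/32}=e^{-|S|/8}$. Hence some vertex avoids all the events.

At this vertex, the true literals of each large set carry at least one eighth of its $b$-weight. Thus $\sum_ib_{ji}z_{ji}\ge R/16\ge1$ for every $j$. ∎

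**Proposition 3.3.** *Every face $F$ satisfies*
$$\operatorname{def}(F)\ge\frac1K\Big(\dim F-\frac{4\mu(F)}D\Big)-1.$$

**Proof.** We use induction on $d=\dim F$. The case $d=0$ is trivial. In each of the two cases below we apply Lemma 3.1. If alternative (a) holds, the claim follows from the induction hypothesis for $F^*$, because $\mu(F^*)\le\mu(F)$. So we only need to treat alternative (b).

*Case 1: some open inequality $j$ has mass $M<2R$.* Let $V$ consist of all free coordinates except $\lfloor d/K\rfloor$ with the smallest coefficients $a_{ji}$. Use the weights $d_i=a_{ji}$, and prefer the values that make $z_{ji}=0$.

At any vertex of $F^*$, the coordinates in $V$ contribute at most $M/K$ to the left-hand side of (1). The remaining coordinates also contribute at most $M/K$. Since $2M/K<1$, the face $F^*$ misses $P$. Therefore
$$\operatorname{def}(F)\ge\operatorname{def}(F^*)=\lfloor d/K\rfloor\ge d/K-1.$$

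*Case 2: all open inequalities have mass at least $2R$.* Lemma 3.2 gives a nonempty set $V$ and a family $\mathcal C$ of at least $D|V|$ open inequalities, each of mass at least $R$ in $V$. For $j\in\mathcal C$, choose numbers $0\le b_{ji}\le a_{ji}$, $i\in V$, with sum exactly $R$. Give coordinate $i$ the weight $d_i=\sum_{j\in\mathcal C}b_{ji}$. Prefer a value that makes literals of total weight at least $d_i/2$ true.

On $F^*$ we then have
$$\sum_{j\in\mathcal C}\sum_{i\in V}b_{ji}z_{ji}\ge\frac12\Big(1-\frac1K\Big)R|\mathcal C|=\Big(\frac R2-\frac18\Big)|\mathcal C|.$$
Let $\kappa$ be the number of $j\in\mathcal C$ whose inner sum is at least 1. The left-hand side is at most $\kappa R+|\mathcal C|$, so $\kappa\ge|\mathcal C|/4\ge D|V|/4$. These $\kappa$ inequalities are not open on $F^*$. It follows that
$$\dim F^*-4\mu(F^*)/D\ge\dim F-4\mu(F)/D,$$
and the induction hypothesis for $F^*$ completes the proof. ∎

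**Theorem 3.4.** *Let $P\subseteq[0,1]^n$ be integer-empty and described by $m<2^n$ real inequalities besides the bounds. Under every standard operator, its rank is at most $n-10^{-5}n/\log(2+m/n)$.*

**Proof.** Since $4m/D\le n/2$, Proposition 3.3 shows that the deficit of the cube is at least $n/(8R)-1$. By Proposition 2.3 it is also at least 1. Hence it is at least $n/(16R)$. Finally, $R\le4001\log(2+m/n)$. ∎

## 4. A Matching Lower Bound

Property (B) and convexity suggest a game on half-integral points. In each round an opponent fixes one coordinate. We may respond by having further coordinates fixed, provided that the current point is a convex combination of the possible outcomes. The rank is at least the number of rounds for which we can stay in the polytope.

We divide the variables into blocks, each of which encodes a symbol. A block with $u$ coordinates left can be steered to a desired symbol at the cost of $u$ rounds. To lose only a constant number of rounds per block, we make common symbols cheap and rare symbols expensive. The constraints will force every group of blocks to contain a few blocks with rare symbols. Together these encode a pointer, and the pointers are subject to a pigeonhole contradiction.

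### 4.1. Blocks and Symbols

Let $r=48$ and $J=\{1,2,4,8,\dots\}$. For $j\in J$ put $q_j=2^{\lceil j/4\rceil}$. A *symbol* consists of

- a *height* $h\ge0$,
- a *slot* in $\{1,\dots,15r\}$, and
- for each $j\in J$ with $j\le h$, a *$j$-label* in $\{1,\dots,r\}$ and a *$j$-digit* in $\{1,\dots,q_j\}$.

Let $\sigma_h$ be the number of symbols of height $h$. The elements of $J$ up to $h$ sum to less than $2h$, so $\sigma_h\le15r(2r)^{1+\log h}2^{h/2}$ for $h\ge1$. Thus $\sum_h\sigma_h2^{-h}$ converges. Let $w$ be the least power of two with $w\ge2\sum_h\sigma_h2^{-h}$, and put $w_h=w2^h$. Note that $w$ is an absolute constant and $w\ge30r$.

Let $\ell$ and $n$ be integers with $\ell>w_1$ and $n\ge16r\ell$. Let $L\ge1$ be the largest integer with
$$w_L<\ell\qquad\text{and}\qquad r16^L\le n/\ell.$$
We choose the number $B$ of blocks as follows.

- **(I)** If $n/\ell<r16^{L+1}$, let $B=r16^L$.
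- **(II)** Otherwise let $B$ be the largest multiple of $r16^L$ not exceeding $n/\ell$. In this case $\ell\le w_{L+1}$, by the maximality of $L$.

Divide the variables as evenly as possible into $B$ *blocks*. In both cases $B\le n/\ell$, and each block has between $\ell$ and $16\ell$ variables.

From now on only symbols of height at most $L$ are used. We assign to them pairwise disjoint residue classes of integers, using the modulus $w_h/2$ for a symbol of height $h$. This can be done greedily in order of increasing height, since the moduli are powers of two and $\sum_h2\sigma_h/w_h\le1$. Let $\phi$ map each integer to the symbol of its class, and the uncovered integers to an arbitrary symbol. A block whose variables have 0/1 values with sum $a$ *shows* the symbol $\phi(a)$.

**Lemma 4.1.** *Let $y$ be half-integral, with exactly $w_h$ coordinates equal to $\frac12$ in the block $p$. Let $\sigma$ be a symbol of height $h$. Then $y$ is a convex combination of points that arise from $y$ by setting these $w_h$ coordinates to 0 or 1 in such a way that $p$ shows $\sigma$.*

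**Proof.** Let $a$ be the number of ones of $y$ in $p$. There is an integer $0\le u<w_h/2$ with $\phi(a+u)=\phi(a+u+w_h/2)=\sigma$. The average of all completions with $u$ new ones has the value $u/w_h<\frac12$ in each of the $w_h$ coordinates. With $u+w_h/2$ new ones, the average has a common value of at least $\frac12$. So $y$ lies between these two averages. ∎

### 4.2. Groups and Pointers

Number the blocks consecutively. For $0\le h\le L$, divide them into intervals of $r16^h$ blocks, called *groups of level $h$*. A group of positive level is the union of 16 groups of the level below, its *children*. Groups of level $L$ are *top groups*. In case (I) there is only one top group.

A *node* is a group whose level belongs to $J$. Let $M_j=B/(r16^j)$ be the number of nodes of level $j$.

**Lemma 4.2.** *For each $j\in J$ with $j\le L$, there is a graph $X_j$ of maximum degree at most $4\cdot16^{2j}$ on the nodes of level $j$ in which any two disjoint sets of more than $16^{-j}M_j$ nodes each are joined by an edge.*

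**Proof.** Take $2\cdot16^{2j}$ independent random permutations, and join each node to its images, ignoring loops. For two given sets $S,T$ as in the statement, one permutation maps no element of $S$ into $T$ with probability at most
$$(1-|T|/M_j)^{|S|}\le\exp(-16^{-2j}M_j).$$
All permutations fail with probability at most $e^{-2M_j}$, and there are at most $3^{M_j}$ pairs $(S,T)$. ∎

For a node $G$ of level $j$, let $A(G)$ be the set of nodes that are contained in $G$ or in a node adjacent to $G$ in $X_j$. It includes $G$ and the nodes adjacent to it. A node of level $j$ contains at most $16^j/15$ nodes, so
$$|A(G)|\le(4\cdot16^{2j}+1)\,16^j/15\le2^{12j}\le q_j^{\,r}.$$
Fix a surjection $\psi_G:\{1,\dots,q_j\}^r\to A(G)$.

No injective map from the nodes to themselves can miss a node. The next lemma shows that this contradiction can be postponed until every level is nearly used up.

**Lemma 4.3.** *There is a node $G_0$ with the following property. Suppose that an opponent deletes nodes one at a time. We can assign targets $f(G)\in A(G)$, irrevocably and to each node at the latest when it is deleted, so that after each step at least one of the following holds.*

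*(i) The targets assigned so far are distinct and different from $G_0$.*

*(ii) For each $j\in J$ with $j\le L$, at most $3\cdot16^{-j}M_j$ nodes of level $j$ remain.*

**Proof.** Call level $j$ *rich* if the remaining nodes induce in $X_j$ a component with more than $16^{-j}M_j$ nodes. By Lemma 4.2 such a component is unique.

A level that is not rich has at most $3\cdot16^{-j}M_j$ remaining nodes. Otherwise its components could be divided into two families of more than $16^{-j}M_j$ nodes each, with no edge between them. In particular, all levels are rich at the start. Once no level is rich, (ii) holds forever, and we assign the remaining targets arbitrarily.

While some level is rich, let $\mathcal K$ be the large component of the highest rich level. Choose $G_0$ in the initial $\mathcal K$. We maintain a sequence of distinct nodes $G_0,\dots,G_s$ with these properties:

- $f(G_i)=G_{i+1}$ for $i<s$, and $G_s\in\mathcal K$ has no target yet.
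- The nodes $G_0,\dots,G_{s-1}$ lie outside $\mathcal K$, and their levels are at least that of $\mathcal K$.
- Every other node with a target has been deleted and is its own target.

These properties imply (i). They also imply that no node of $\mathcal K$, and no remaining node of lower level, has a target.

Suppose that a node $H$ is deleted and some level is still rich. Let $\mathcal K$ and $\mathcal K'$ be the distinguished components before and after the deletion, and let $j\ge j'$ be their levels.

If $j'=j$, then $\mathcal K'\subseteq\mathcal K$. Extend the sequence along a shortest path within $\mathcal K$ from $G_s$ to $\mathcal K'$. This path may have length zero.

If $j'<j$, then more than $16^{-j'}M_j\ge16^{-j}M_j$ nodes of level $j$ contain a member of $\mathcal K'$. By Lemma 4.2, one of them belongs to $\mathcal K$ or is adjacent to it. Thus $A(G)\cap\mathcal K'\ne\emptyset$ for some $G\in\mathcal K$. Extend the sequence along a path within $\mathcal K$ from $G_s$ to $G$, followed by a node of $A(G)\cap\mathcal K'$.

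In both cases, assign targets along the extension. Its last node lies in $\mathcal K'$, and the others do not. If $H$ still has no target, then it is not in the sequence, and we put $f(H)=H$. All three properties are preserved. ∎

### 4.3. The Polytope

A block in a group $G$ of level $j$ is a *champion* of $G$ if it shows a symbol of height at least $j$. Suppose that $G$ is a node and has $r$ champions with $j$-labels $1,\dots,r$ and corresponding $j$-digits $d_1,\dots,d_r$. We say that these champions *point to* $\psi_G(d_1,\dots,d_r)$.

We forbid the following patterns.

- **(F1)** Two blocks in the same group of level $h+1\le L$ that have height $h$ and the same slot.
- **(F2)** Two champions of the same node of level $j$ that have the same $j$-label.
- **(F3)** Two sets of $r$ champions, of two different nodes, that point to the same node $H$, together with $r$ champions of the top group containing $H$.
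- **(F4)** A set of $r$ champions of a node that points to $G_0$, together with $r$ champions of the top group containing $G_0$.

The sets of blocks in (F3) and (F4) may overlap. Each pattern involves at most $3r$ blocks. For every pattern, and every 0/1 assignment to all variables of its blocks that produces it, take the clause that excludes this assignment. Let $P\subseteq[0,1]^n$ be the polytope defined by these clauses.

**Lemma 4.4.** *The polytope $P$ is integer-empty. It is defined by at most $n2^{50r\ell}$ clauses of width at most $48r\ell$.*

**Proof.** Suppose that $P$ contains a 0/1 point. We claim that every group has at least $r$ champions. This is clear at level 0. A group of level $h+1$ contains, by induction, at least $16r$ blocks of height at least $h$. By (F1), at most $15r$ of them have height exactly $h$. This proves the claim.

By (F2), every node $G$ has exactly $r$ champions, one for each label. They point to some node $f(G)$. Every top group has $r$ champions, so (F3) and (F4) show that $f$ is injective and misses $G_0$. This is impossible for a map from a finite set to itself.

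The width is at most $3r\cdot16\ell$. To count the clauses, take a top group $T$. Let $Z(T)$ be the union of $T$ and of all nodes adjacent, in some $X_j$, to a node inside $T$. The number of blocks in $Z(T)$ is at most
$$r16^L(1+4L\,16^{2L})\le r16^{4L}\le r\ell^{16}.$$
Every pattern lies within some $Z(T)$. Since $\ell>1000$, there are at most $n(r\ell^{16})^{3r}2^{48r\ell}\le n2^{50r\ell}$ clauses. ∎

### 4.4. The Strategy

The game starts at the point $(\frac12,\dots,\frac12)$. In each *round* the opponent changes one coordinate from $\frac12$ to 0 or 1. Let $u_p$ denote the current number of coordinates equal to $\frac12$ in block $p$. Initially $u_p>w_L$.

Every group $G$ has a *gate*. When the opponent's move lowers $u_p$ to $w_h$, where $0\le h\le L$, the block $p$ arrives at the gate of the group $G$ of level $h$ that contains it. This gate lets the first $|G|-r$ arriving blocks *pass* and *stops* all later ones. Here $|G|$ is the number of blocks of $G$.

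If $p$ is stopped, we name a symbol of height $h$. As part of the same round, the opponent then sets the remaining $w_h$ coordinates of $p$ to 0 or 1 so that $p$ shows this symbol. The block is now *finished*. Gates of level 0 stop every block. Hence, after each round, every unfinished block has $u_p>w_0\ge2$.

During the game, champions and patterns refer to finished blocks only.

**Lemma 4.5.** *At all times, every group has at most $r$ champions, and every group of level $h+1$ contains at most $15r$ finished blocks of height $h$.*

**Proof.** A block that passes the gate of $G$ never becomes a champion of $G$. If this gate has stopped a block, then $|G|-r$ blocks have passed it, so $G$ has at most $r$ champions. If it has stopped none, then $G$ has no champions when it is a top group, and otherwise its champions are champions of its parent. The first claim follows by downward induction on the level.

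Now let $H$ have level $h+1$. The gate of each child stops at most $r$ blocks. If one of these 16 gates has stopped none, the second claim follows. Otherwise they have let $|H|-16r$ blocks pass. At most $|H|-r$ blocks have passed the gate of $H$, so the children have stopped at most $15r$. ∎

We can now say which symbol we name for a block $p$ stopped at level $h$. By Lemma 4.5, we can choose its slot and labels so that (F1) and (F2) never occur.

The digits come from Lemma 4.3. Call a node *fresh* if it has no champion. We regard a node as deleted when it ceases to be fresh. So we delete, one at a time, the fresh nodes of level at most $h$ that contain $p$. Whenever a node $G$ of level $j$ receives its target, we fix a tuple $(d_1,\dots,d_r)\in\psi_G^{-1}(f(G))$. The champion of $G$ with $j$-label $i$ is given the $j$-digit $d_i$. Thus the champions of $G$ can only point to $f(G)$.

**Proposition 4.6.** *If a forbidden pattern is present after some round, then at least $n-10^4wB$ rounds have been played.*

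**Proof.** The pattern is of type (F3) or (F4), so alternative (i) of Lemma 4.3 fails. Hence, for every $j\in J$ with $j\le L$, the fresh nodes of level $j$ contain at most $3\cdot16^{-j}B$ blocks in total.

The number of rounds is $n$, minus the number of coordinates set while finishing blocks, minus $\sum_pu_p$. We bound these two losses.

By Lemma 4.5, at most $16^{-h}B$ finished blocks have height at least $h$. So the first loss is at most $\sum_hw_h16^{-h}B\le2wB$.

For $0\le h\le L$, let $a_h$ be the number of blocks with $u_p>w_h$. We claim that
$$a_h\le(r+4)\,16^{-h/3}B. \tag{2}$$
This is trivial for $h\le1$. For $h\ge2$, choose $j\in J$ with $h/3<j\le2h/3$. Every node $G$ of level $j$ is of at least one of three kinds.

1. $G$ is fresh. These nodes contain at most $3\cdot16^{-j}B$ blocks.
2. $G$ contains a finished block of height at least $h$. There are at most $16^{-h}B$ such nodes, and they contain at most $r16^{j-h}B$ blocks.
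3. $G$ contains a finished block of height $g$ with $j\le g<h$. Then all but $r$ blocks of the group of level $g$ containing $G$ have passed its gate, and so satisfy $u_p\le w_g$. Thus $G$ contributes at most $r$ to $a_h$. These nodes contribute at most $rM_j=16^{-j}B$ in total.

Both $16^{-j}$ and $16^{j-h}$ are at most $16^{-h/3}$, which proves (2).

In case (II), every block has at most $16\ell\le16w_{L+1}$ variables. In case (I), the pattern includes $r$ champions of the only top group. All other blocks have then passed its gate, so $a_L=0$. In both cases,
$$\sum_pu_p\le16\sum_{h=0}^La_hw_{h+1}\le32(r+4)\,wB\sum_{h\ge0}2^{-h/3}\le8100\,wB.$$
The two losses add up to less than $10^4wB$. ∎

**Theorem 4.7.** *There is an absolute constant $C_0$ such that, for all integers $1\le k\le n$, some integer-empty polytope in $[0,1]^n$ is defined by at most $n2^k$ clauses of width at most $k$ and has rank at least $n-C_0n/k$ under every standard operator.*

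**Proof.** Let $C_0=10^6rw$ and $\ell=\lfloor k/(50r)\rfloor$. If $\ell\le w_1$, then $k\le C_0$, and the clauses $x_1\ge1$ and $1-x_1\ge1$ suffice. Otherwise $\ell>w_1$ and $n\ge50r\ell$, so the construction applies. By Lemma 4.4, only the rank of $P$ remains to be estimated. Put $t_0=n-10^4wB$. We may assume that $t_0\ge1$.

Let $y$ be a point reached in some play after fewer than $t_0$ rounds. We check that $y\in P$. A clause that involves an unfinished block contains at least two literals of value $\frac12$, so it is satisfied. A clause that involves only finished blocks is satisfied because, by Proposition 4.6, no forbidden pattern is present. Since $P$ is integer-empty, $y$ is not integral.

We now show by induction on $t$, for $0\le t<t_0$, that every point reached after at most $t_0-1-t$ rounds lies in $P^{(t)}$. The case $t=0$ has just been proved. Let $t\ge1$, let $y$ be such a point, and let $y'$ be a neighbor of $y$.

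If the move from $y$ to $y'$ stops no block, then $y'$ is reached after one more round. If it stops a block, then by Lemma 4.1 the point $y'$ is a convex combination of points reached after one more round. In either case $y'\in P^{(t-1)}$. Property (B) gives $y\in P^{(t)}$.

In particular, the starting point lies in $P^{(t_0-1)}$, so the rank is at least $t_0$. Finally, $B\le n/\ell\le100rn/k$, which gives $t_0\ge n-C_0n/k$. ∎

**Proof of Theorem 1.1.** By Lemma 2.1 the operators are standard, and the upper bound is Theorem 3.4. For the lower bound take $C=3C_0$. If $m<2n$, then $\log(2+m/n)\le2$ and the bound is trivial. Otherwise apply Theorem 4.7 with $k=\lfloor\log(m/n)\rfloor$. Then $1\le k\le n$, $n2^k\le m$, and $\log(2+m/n)\le k+2\le3k$. ∎

## 5. Concluding Remarks

Properties (A) and (B) are preserved when standard operators are intersected. Theorem 1.1 therefore remains true if all five families of cuts are applied together in every round.

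Lower bounds on the rank also limit branch-and-cut. Suppose that we apply $t$ rounds of a standard operator and then branch on variables until every leaf misses $P^{(t)}$. Apply Lemma 2.2 with $F_1$ the child that has fewer leaves below it. By induction, a face with $s$ leaves below it has $\operatorname{rk}(F)\le t+\log s$. For the polytopes of Theorem 4.7, the tree thus has at least $2^{n-C_0n/k-t}$ leaves.

There is no converse. For odd $n$, Jeroslow's equation $2\sum_ix_i=n$ [21] has Chvátal rank 1, yet without cuts every such tree has at least $\binom{n}{(n+1)/2}$ leaves. This also shows that Theorem 3.4 cannot be obtained by bounding the size of branching trees.

The assumption of integer-emptiness cannot be dropped from Theorem 3.4, since the single inequality $\sum_ix_i\ge\frac12$ needs $n$ rounds of $N_+$ to reach its integer hull [12]. Our lower bound does not address the Sherali–Adams or Lasserre hierarchies, and we have not tried to optimize the constants. We also leave open the corresponding question for length: do polynomially many inequalities suffice to force cutting-plane proofs of length $2^{n-o(n)}$?
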